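# Similarity-Based Learning and Higher Order Beliefs: A Dichotomy for Nondegenerate Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players play a finite game whose payoffs are perturbed by privately known additive shocks. Their signals come from a common prior. With $n$ signals there is always an ex ante $\varepsilon$-equilibrium that depends on only $4\ln n/\varepsilon$ orders of beliefs. Nondegenerate games fall into two classes. In weighted zero-sum, weighted potential and supermodular games, and in games where one player has two actions, a bounded number of orders suffices. In these games a smoothed similarity-based rule achieves small average regret in a time independent of the information structure. In every other nondegenerate game, $\Theta(\log n)$ orders are needed in the worst case for each sufficiently small fixed $\varepsilon$, and players who judge similarity by fewer orders can never learn an approximate equilibrium.

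# 1. Introduction

A player with many possible signals has to pool her experience across them.

When signals are payoff relevant, each carries a hierarchy of beliefs, and pooling discards part of that hierarchy.

Börgers and Mailath, in *Similarity-Based Learning and Similarity Equilibria*, study payoff irrelevant signals. They leave open whether equilibria with an intricate dependence on higher order beliefs can be learned. We take up two versions of their question:

1. How many orders of beliefs must behavior depend on if it is to be close to equilibrium?
2. In which games can equilibrium be learned by players who regard two signals as similar when their first few orders of beliefs are close?

The setting is as follows.

- There are two players and a common prior.
- A signal tells its recipient an additive shock to the payoff of each of her actions. Signals may be correlated in any way.
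- Approximate equilibrium is measured ex ante.

**Findings:**

1. In every game, $O(\log n)$ orders of beliefs suffice for an approximate equilibrium when there are $n$ signals.
2. Call a game *classical* if it is weighted zero-sum, weighted potential, or supermodular, or if one player has two actions. In a classical game a bounded number of orders suffices. A similarity-based rule with logit responses and inertia makes average regret small within a bounded number of periods. Neither bound depends on the information structure.
3. Under a nondegeneracy assumption, the classical list is complete. For every other game there are information structures on which *every* sufficiently accurate approximate equilibrium depends on $\Omega(\log n)$ orders. If similarity is judged by fewer orders, every similarity-based rule fails there in every period.

The lower bound applies to Shapley's game. It also applies to almost every game with at least three actions per player that cannot be ordered so as to be supermodular.

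**Related Literature:**

- Gilboa and Schmeidler (*Quarterly Journal of Economics*, 1995) introduce case-based decisions, and Jehiel (*Journal of Economic Theory*, 2005) introduces equilibrium with analogy classes. Steiner and Stewart (*Theoretical Economics*, 2008) show that learning by similarity produces contagion.
- Rubinstein (*American Economic Review*, 1989) and Weinstein and Yildiz (*Econometrica*, 2007) show that a given type's behavior can hinge on very high orders. Kajii and Morris (*Econometrica*, 1997) show that a common prior limits the ex ante reach of contagion. Gensbittel, Pęski and Renault (*Theoretical Economics*, 2022) find that high orders matter for zero-sum values when the game may vary. Gossner and Veiel (arXiv:2606.08297) fix the game and describe the distinctions between types that matter for rationalizability. We fix the game and ask whether any approximate equilibrium avoids high orders.
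- The closest work is by Simon and Tomkowicz (arXiv:1702.02090 and 2203.11158), following Hellman (*Journal of Economic Theory*, 2014). They construct particular games, on uncountable type spaces, with no measurable ex ante approximate equilibrium. We borrow their idea of forcing a noise-sensitive recursion on the types. Here it is forced in every nondegenerate, non-classical game, on finite type spaces of optimal exponential size. Truncating the tree in their first paper would give doubly exponential size.
- The classical games are familiar from learning under complete information: Robinson (1951), Milgrom and Roberts (1990), Monderer and Shapley (1996), Hofbauer and Sandholm (2002), and Berger (2005). Our rule uses two speeds of adjustment, as in Leslie and Collins (2003).

**Future Work:**

- Classify degenerate games and games with more players.
- Decide whether exact best responses can replace logit responses in Finding 2.
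- Determine how long learning takes in non-classical games when similarity is fine enough.

# 2. Similarity Equilibrium

The players are $i\in\{1,2\}$, and $j$ is the opponent of $i$. A *game* consists of action sets $A^i$ with $2\le |A^i|\le m$ and utility functions $u^i:A^1\times A^2\to[0,1]$, extended bilinearly.

An *information structure* consists of:

- finite signal sets $\Theta^i$;
- a distribution $f$ on $\Theta^1\times\Theta^2$ with positive marginals;
- a shock $\omega^i(\theta^i)\in[-4,4]^{A^i}$ for each signal.

Player $i$ receives $u^i(a^1,a^2)+\omega^i(\theta^i)(a^i)$. A strategy is a map $\sigma^i:\Theta^i\to\Delta(A^i)$.

The *regret* $\operatorname{reg}(\sigma)$ is the sum of the two players' largest ex ante gains from changing strategy. An *$\varepsilon$-equilibrium* is a profile with regret at most $\varepsilon$.

For two signals of the same player, define

$$d_0(\theta,\hat\theta)=\|\omega^i(\theta)-\omega^i(\hat\theta)\|_\infty,\qquad d_{k+1}(\theta,\hat\theta)=d_0(\theta,\hat\theta)+\min \mathbb E\,d_k(\theta^j,\hat\theta^j),$$

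where the minimum is over couplings of $f(\cdot\mid\theta)$ and $f(\cdot\mid\hat\theta)$. These pseudometrics increase with $k$. We have $d_k(\theta,\hat\theta)=0$ exactly when the two signals have the same shock and the same first $k$ orders of beliefs about shocks.

**Definition.** A strategy has *order $k$* if it is constant on signals at $d_k$-distance zero. The *depth* $K(\varepsilon,n)$ of the game is the least $k$ such that every information structure with at most $n$ signals per player has an $\varepsilon$-equilibrium of order $k$.

A *similarity correspondence* assigns to each $\theta\in\Theta^i$ a set $s^i(\theta)\subseteq\Theta^i$ containing $\theta$. Our leading example, which need not be transitive, is

$$s^i_{k,\delta}(\theta)=\{\hat\theta:d_k(\theta,\hat\theta)\le\delta\}.$$

A profile is a *similarity equilibrium* if each $\sigma^i(\theta)$ is optimal, given the shock $\omega^i(\theta)$, against the opponent's action distribution conditional on $\theta^i\in s^i(\theta)$. This is Börgers and Mailath's definition with shocks and mixing added.

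For $s_{k,0}$, a similarity equilibrium of order $k$ exists. Take a Nash equilibrium of the finite game in which players observe only the $d_k$-class of their signal.

**Proposition 1.** *Fix any game, any information structure with at most $n$ signals per player, and $\varepsilon>0$. For all but at most $4\ln n/\varepsilon$ values of $k\geq0$, every similarity equilibrium of order $k$ for $s_{k,0}$ is an $\varepsilon$-equilibrium. Hence $K(\varepsilon,n)\le4\ln n/\varepsilon$.*

*Proof.* We use an entropy increment argument, as in proofs of regularity lemmas. Let $\Pi^i_k$ be the partition into $d_k$-classes, and let

$$e_k=\sum_i H(\Pi^i_{k+1}\mid\Pi^i_k),$$

where $H$ is entropy. Since $\sum_k e_k\le2\ln n$, it suffices to bound the regret by $2e_k$.

Fix a cell of $\Pi^i_k$. The opponent's strategy has order $k$, so player $i$'s vector $v$ of interim payoffs depends only on her subcell in $\Pi^i_{k+1}$. She optimizes against the cell average $\bar v$. Her regret conditional on the cell is therefore

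$$\mathbb E\max_a v(a)-\max_a\bar v(a)\le\mathbb E\|v-\bar v\|_\infty .$$

Let the likeliest subcell have conditional probability $1-q$. The shock is constant on the cell, so $\|v-\bar v\|_\infty$ is at most $q$ on that subcell and at most $1$ elsewhere. The conditional regret is thus at most $2q$. The entropy of the subcell is at least $-\ln(1-q)\ge q$. Average over cells and sum over players. ∎

# 3. Similarity Equilibrium (Example)

Game:

| | A | B |
|---|---|---|
| A | 1,1 | 0,0 |
| B | 0,0 | 1,1 |

The signals form two chains of length $n$, each alternating between the players. The $r$-th link of each chain has probability proportional to $2^{-r}$. A shock makes A dominant at the head of one chain and B dominant at the head of the other. All other shocks are zero.

Each later signal assigns probability at least $2/3$ to its predecessor, so the unique equilibrium copies the head of the chain. As in Rubinstein's game, this equilibrium needs $n-1$ orders of beliefs.

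Now let the first $k+1$ signals of each chain follow the equilibrium and let all others play A. This profile has order $k$ and regret $O(2^{-k})$. Contagion along a chain therefore gives no growing lower bound on depth.

# 4. Similarity-Based Learning

In periods $t=1,2,\dots$ signals are drawn independently from $f$. A player sees her own signal and, after the period, both actions.

A *similarity-based rule* chooses a mixed action at signal $\theta$ as a function of:

- the date $t$;
- the shock $\omega^i(\theta)$;
- the dates and actions of the earlier periods in which the player's signal lay in $s^i(\theta)$.

Börgers and Mailath's algorithm, with finite or infinite memory, is such a rule. Given the history, the rules determine a strategy profile for period $t$, and hence a regret for that period.

**Definition.** A game is *learnable* if for every $\varepsilon>0$ there are $k$, $\delta>0$, $T$ and similarity-based rules with the following property. On every information structure, with similarity $s_{k,\delta}$, expected regret averaged over the first $T$ periods is at most $\varepsilon$.

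Restarting every $T$ periods gives the same bound on the long-run average.

A *pair* consists of two distinct actions of one player, listed in a fixed order. For pairs $\alpha=(a^-,a^+)$ of player 1 and $\beta=(b^-,b^+)$ of player 2, let

$$\Delta^i(\alpha,\beta)=u^i(a^+,b^+)-u^i(a^+,b^-)-u^i(a^-,b^+)+u^i(a^-,b^-).$$

**Definition.** A game is *classical* if one of the following holds:

1. $\Delta^2=\lambda\Delta^1$ for some $\lambda<0$ (weighted zero-sum).
2. $\Delta^2=\lambda\Delta^1$ for some $\lambda>0$ (weighted potential).
3. The action sets can be linearly ordered so that both utility functions have increasing differences (supermodular).
4. One player has two actions.

**Assumption 1 (Nondegeneracy).** *No entry of $\Delta^1$ or $\Delta^2$ is zero. If both players have at least three actions, then at least one of these two matrices has rank at least two.*

The assumption holds on an open set of games of full measure. It also holds in Shapley's game, where $A^i=\mathbb Z/3$, $u^1(a,b)=\mathbf 1[a=b]$ and $u^2(a,b)=\mathbf 1[b=a+1]$. That game is not classical.

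**Theorem.**

*(i) A classical game is learnable, and $\sup_n K(\varepsilon,n)<\infty$ for every $\varepsilon>0$.*

*(ii) A game that satisfies Assumption 1 and is not classical is not learnable. Moreover, there are $\varepsilon_0,c>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all large $n$,*

$$c\ln n\le K(\varepsilon,n)\le 4\ln n/\varepsilon .$$

Section 5 proves (i) and Section 6 proves (ii).

# 5. Similarity-Based Learning and Classical Games

Say that $s^i$ has *size at most $M$* if $\Theta^i$ can be partitioned into at most $M$ sets of mutually similar signals.

The size of $s_{k,\delta}$, for $\delta>0$, is bounded in terms of $k,\delta,m$ alone. This follows by induction on $k$, because the cube of shocks has finite nets, and so does the set of distributions on a finite net. Part (i) therefore follows from the next result, which assumes neither symmetry nor transitivity.

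**Proposition 2.** *Let the game be classical and let $\varepsilon>0$. There are $k$ and $\delta>0$ such that:*

*(a) $K(\varepsilon,n)\le k$ for all $n$.*

*(b) For every $M$ there are $T$ and similarity-based rules whose expected regret, averaged over the first $T$ periods, is at most $\varepsilon$. This holds on every information structure and for all similarity correspondences $s^i\subseteq s^i_{k,\delta}$ of size at most $M$.*

*Proof.* Choose $\tau>0$ with $2\tau\ln m\le\varepsilon/4$. Let $L^i(\omega,q)$ be the logit response to a shock $\omega$ and a belief $q\in\Delta(A^j)$. It gives each action probability proportional to $\exp(\text{payoff}/\tau)$. It is Lipschitz and loses at most $\tau\ln m$ relative to a best response.

Write

$$\Lambda^i\sigma^j(\theta^i)=L^i\big(\omega^i(\theta^i),\mathbb E[\sigma^j\mid\theta^i]\big),\qquad \|\sigma^i\|=\mathbb E|\sigma^i(\theta^i)|_1 .$$

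No constant below depends on the information structure. The maps $\Lambda^i$ and $\operatorname{reg}$ are Lipschitz in $\|\cdot\|$.

**Step 1: an ideal process.** In case 4, let player 2 be the one with two actions. Let $x_0,y_0$ be constant pure strategies of players 1 and 2. In the supermodular case, take the lowest actions. For $\eta\in(0,1)$ put

$$x_{r+1}=\Lambda^1y_r,\qquad y_{r+1}=y_r+\eta h_r,\qquad h_r=\Lambda^2x_r-y_r. \tag{1}$$

For $r\ge1$ we have $\|x_r-\Lambda^1y_r\|\le C\eta$, where $C$ denotes constants depending only on the game and $\tau$. Hence

$$\operatorname{reg}(x_r,y_r)\le\varepsilon/4+C\eta+C\|h_r\|. \tag{2}$$

We show that $\|h_r\|$ is small on average.

Suppose the game is supermodular. Raising $q$ in first order stochastic dominance raises $L^i(\omega,q)$ in the likelihood ratio order. By induction, $x_r$ and $y_r$ increase stochastically with $r$ at every signal. Each value of the distribution function of $y_r$ moves monotonically in $[0,1]$, so

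$$\eta\sum_r\|h_r\|\le2m. \tag{3}$$

In the other three cases there is a bounded function $\phi(\omega,q)$ whose derivative in $q$, in any direction $h$ with zero sum, is $u^2(L^1(\omega,q),h)$. If player 2 has two actions, then $q$ is one-dimensional and we integrate. If $\Delta^2=\lambda\Delta^1$, then $u^2(a,b)=\lambda u^1(a,b)+c(a)+c'(b)$ for some $c,c'$, and we take

$$\phi(\omega,q)=\lambda\tau\ln\sum_a e^{(u^1(a,q)+\omega(a))/\tau}+c'\cdot q .$$

Consider the bounded functional

$$\Phi(y)=\mathbb E\,\phi\big(\omega^1,\mathbb E[y\mid\theta^1]\big)+\mathbb E\big[\omega^2\cdot y+\tau H(y)\big].$$

The derivative of $\phi$ is Lipschitz. For $r\ge1$, passing from $y_r$ to $y_{r+1}$ therefore changes the first term by

$$\eta\,\mathbb E\,u^2(\Lambda^1y_r,h_r)+O(\eta^2)=\eta\,\mathbb E\,u^2(x_r,h_r)+O(\eta^2).$$

Let $v$ be player 2's interim payoff vector against $x_r$, and let $y'=\Lambda^2x_r$. By concavity of $H$,

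$$\Phi(y_{r+1})-\Phi(y_r)\ge\eta\,\mathbb E\big[v\cdot(y'-y_r)+\tau H(y')-\tau H(y_r)\big]-C\eta^2 .$$

The bracket equals $\tau$ times the relative entropy of $y_r$ with respect to $y'$. By Pinsker's inequality it is at least $\tau|h_r|_1^2/2$. Summing gives

$$\frac1k\sum_{r<k}\|h_r\|^2\le \frac C{\eta k}+C\eta. \tag{4}$$

By (2)–(4), we can choose $\eta$ small and then $k$ large so that the average of $\operatorname{reg}(x_r,y_r)$ over $r<k$ is at most $\varepsilon/2$.

If a strategy is Lipschitz for $d_r$, then its expectation conditional on the other player's signal is Lipschitz for $d_{r+1}$, with the same constant. By induction, $x_r$ and $y_r$ are Lipschitz for $d_r$, uniformly over information structures. In particular they have order $r$. This proves (a).

**Step 2: the learning rule.** Divide time into $k$ rounds of $D$ periods, so that $T=kD$. In round $0$ the players use $x_0,y_0$.

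After each round, player $i$ updates her mixed action at every signal $\theta$ as in (1), with one change. She replaces $\mathbb E[\sigma^j\mid\theta]$ by the frequency of the opponent's actions in those periods of the round in which her signal lay in $s^i(\theta)$. If there were none, she uses the uniform distribution. This is a similarity-based rule. Call its profile in round $r$ $\hat\sigma_r$.

Let $\tilde\sigma_r$ be the deterministic process obtained by using $\mathbb E[\tilde\sigma^j_r\mid\theta^i\in s^i(\theta)]$ in place of that frequency. Let $b_r$ be the largest distance, over all signals, between $\tilde\sigma_r$ and $(x_r,y_r)$. The Lipschitz property from Step 1 gives $b_0=0$ and

$$b_{r+1}\le Cb_r+C_r\delta\qquad(r<k).$$

Choose $\delta$ so small that the regrets of the two processes differ by at most $\varepsilon/4$ in every round. This choice does not involve $M$.

**Step 3: sampling error.** Let $\pi(\theta)$ be the probability of $s^i(\theta)$. This set contains the cell of $\theta$ in a partition with at most $M$ cells, so $\mathbb E[1/\pi]\le M$. There are two consequences.

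- The map $\sigma^j\mapsto\mathbb E[\sigma^j\mid\theta^i\in s^i(\cdot)]$ expands distances in $\|\cdot\|$ by a factor of at most $M$.
- Conditional on earlier rounds, the periods of a round are i.i.d. The expected sampling error at $\theta$ is at most $C/\sqrt{D\pi(\theta)}$. Its average over $\theta$ is at most $C\sqrt{M/D}$.

Thus $E_r=\sum_i\mathbb E\|\hat\sigma^i_r-\tilde\sigma^i_r\|$ satisfies $E_0=0$ and

$$E_{r+1}\le CME_r+C\sqrt{M/D}.$$

For large $D$, sampling adds at most $\varepsilon/4$ to expected regret in each round. This proves (b). ∎

# 6. Similarity-Based Learning and Higher Order Beliefs

**Proposition 3.** *Let the game satisfy Assumption 1 and not be classical. There are $\varepsilon_0>0$, $C>1$ and a finite set of shocks with the following property. For every $k\ge0$, some information structure with these shocks and at most $C^{k+1}$ signals has no $\varepsilon_0$-equilibrium of order $k$.*

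Together with Proposition 1, this gives the bounds on depth in part (ii) of the Theorem.

It also rules out learning. Suppose signals at $d_k$-distance zero have the same similarity set, as they do under $s_{k,\delta}$. Then every similarity-based rule produces strategies of order $k$. On the structure of Proposition 3, regret exceeds $\varepsilon_0$ in every period and after every history.

The proof has three parts. We first show that the game can transmit behavior in one direction. We then exhibit a recursion with no approximate solution. Finally, we build a structure on which a low order approximate equilibrium would solve that recursion.

## 6.1 Relays

The use of small games as circuit elements follows Daskalakis, Goldberg and Papadimitriou (*SIAM Journal on Computing*, 2009). Here the game is given, and the common prior makes each link act in both directions.

A *network* is a finite bipartite graph with positive edge weights. Each vertex belongs to a player and has a pair of that player's actions and a real *bias*. Its *state* $z\in[-1,1]$ is the probability of the pair's second action minus that of its first.

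Suppose an edge of weight $w$ joins a vertex with pair $\alpha$ and state $z$ to a vertex with pair $\beta$ and state $z'$. It exerts a *force* $w\Delta^1(\alpha,\beta)z'$ on the former and $w\Delta^2(\alpha,\beta)z$ on the latter. A vertex *optimizes* if its state equals the sign of its bias plus total force, whenever that sum is nonzero.

A network defines an information structure. The vertices are the signals, and $f$ is proportional to the weights. At each vertex, give shock $0$ to the first action of the pair, $c$ to the second, and $-4$ to every other action. Actions outside the pair are then strictly dominated, by at least $3$.

When all vertices use their pairs, the payoff advantage of the second action is

$$c+c_0+\frac{\text{total force}}{2W}.$$

Here $W$ is the total weight at the vertex, and $c_0$ depends only on the pairs and relative weights there. Take $c=\text{bias}/(2W)-c_0$, truncated to $[-2,2]$. Truncation does not affect the sign of the advantage, because $u^i\in[0,1]$. A vertex then has zero interim regret exactly when it optimizes.

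**Definition.** A *relay* with sign $\ell\in\{\pm1\}$ and gain $G>0$ is a network with an input vertex, an output vertex and a number $B>0$, satisfying the following condition. Suppose the output is subject to an additional outside force of size at most $GB$, and all vertices other than the input optimize. Then:

- the total force on the input has size at most $B$;
- if $z_{\rm in}=\pm1$, then $z_{\rm out}=\ell z_{\rm in}$.

Scaling weights and biases scales $B$ and preserves the gain. Two relays can be joined, output to input, when the pairs agree. Scale the second so that its $B$ equals the $GB$ of the first. The signs and gains then multiply.

**Lemma 1.** *In a non-classical game satisfying Assumption 1, there are relays from any pair to any pair, with either sign and arbitrarily large gain.*

*Proof.* Let $R=\Delta^2/\Delta^1$, entry by entry. A single edge from $\alpha$ to $\beta$ is a relay with sign $\operatorname{sgn}\Delta^2(\alpha,\beta)$ and any gain below $|R(\alpha,\beta)|$. In the other direction it has sign $\operatorname{sgn}\Delta^1(\alpha,\beta)$ and any gain below $1/|R(\alpha,\beta)|$. So every walk that alternates between the two players' pairs gives a relay.

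**Signs.** Suppose every closed walk has positive sign. Then the sign of a walk from a fixed pair depends only on its endpoint. Reverse the pairs for which this sign is negative. All entries of $\Delta^1$ and $\Delta^2$ become positive.

The new orientation has no cyclic triangle, since cross differences sum to zero around a triangle. It therefore orders each action set linearly, and the game is supermodular. This is excluded.

Hence some closed walk is negative, and any two pairs are joined by walks of both signs. It remains to find arbitrarily large gain between some two pairs.

**A cross ratio different from one.** We claim that for some $\alpha,\alpha',\beta,\beta'$,

$$\chi=\frac{R(\alpha,\beta)R(\alpha',\beta')}{R(\alpha',\beta)R(\alpha,\beta')}\ne1 .$$

Otherwise $R(\alpha,\beta)=\lambda(\alpha)\mu(\beta)$, and $\Delta^1,\Delta^2$ have the same rank. Both players have at least three actions, so this rank is at least two.

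View the vectors $u^1(a,\cdot)$, modulo constants, as points. They are distinct and not all collinear. Take a non-collinear triangle, with sides $\alpha_1,\alpha_2,\alpha_3$ oriented cyclically. Summing cross differences around it for each player gives

$$\sum_r\Delta^1(\alpha_r,\cdot)=0,\qquad \sum_r\lambda(\alpha_r)\Delta^1(\alpha_r,\cdot)=0 .$$

The three rows span a plane, so $\lambda$ is equal on the three sides.

If $a,a',a''$ are collinear, take $a'''$ off their line. Then $\lambda$ takes the same value on $\{a,a'\}$, $\{a,a'''\}$ and $\{a,a''\}$. Thus $\lambda$ is constant. The same argument for columns shows that $\mu$ is constant. The game is then classical, a contradiction.

**The case $\chi>0$.** The walk $\alpha\to\beta\to\alpha'\to\beta'\to\alpha$ achieves any gain below $\chi$. Its reverse achieves any gain below $1/\chi$. One of these numbers exceeds one, and repeating that walk gives arbitrarily large gain.

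**The case $\chi<0$.** Exchanging $\alpha$ and $\alpha'$ if necessary, assume $R(\alpha,\beta)R(\alpha,\beta')<0$. Take unbiased vertices $v,v'$ with pairs $\alpha,\alpha'$ and states $z,z'$. Given $w>0$ and $w'\ge0$, write

$$\varphi=w\Delta^2(\alpha,\beta)z+w'\Delta^2(\alpha',\beta)z',$$

and let $\bar\varphi$ be the largest possible value of $|\varphi|$.

Add $N$ vertices with pair $\beta$, each joined to $v$ with weight $w/N$ and to $v'$ with weight $w'/N$. Spread their biases evenly over $[-\bar\varphi/N,\bar\varphi/N]$. When they optimize, their mean state is $\varphi/\bar\varphi+O(1/N)$. After rescaling, this *cell* exerts the forces

$$\kappa w\Delta^1(\alpha,\beta)\varphi\ \text{ on }v,\qquad \kappa w'\Delta^1(\alpha',\beta)\varphi\ \text{ on }v',$$

for any chosen $\kappa>0$, up to an error that is uniformly small for large $N$.

Use one cell for $\beta$ and one for $\beta'$, with coefficients $\kappa,\kappa'$ and weights $(w,w')=(1,t)$. Up to these errors, the total forces are $Az+tFz'$ on $v$ and $tF'z+t^2A'z'$ on $v'$. Here $A,A'$ do not depend on $t$, and

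$$F=\kappa\Delta^1(\alpha,\beta)\Delta^2(\alpha',\beta)+\kappa'\Delta^1(\alpha,\beta')\Delta^2(\alpha',\beta'),$$

$$F'=\kappa\Delta^1(\alpha',\beta)\Delta^2(\alpha,\beta)+\kappa'\Delta^1(\alpha',\beta')\Delta^2(\alpha,\beta').$$

The product of these four summands has the sign of $\chi$. So the summands have opposite signs in exactly one of $F,F'$. Choose $\kappa,\kappa'$ to make that one vanish. The other is nonzero.

The products $\Delta^1\Delta^2$ at $(\alpha,\beta)$ and $(\alpha,\beta')$ have opposite signs. One further cell, with $w'=0$, therefore cancels the term $Az$. Make all errors at most $t^2$.

Take $v$ as input and $v'$ as output if $F=0$, and the reverse if $F'=0$. The force on the input is $O(t^2)$. The force on the output is $ctz_{\rm in}+O(t^2)$, with $c\ne0$. For small $t$, this is a relay with gain of order $1/t$. ∎

## 6.2 A Recursion Without Approximate Solutions

Let $\Gamma=\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$, acting by affine maps. This group has Kazhdan's property (T); see Bekka, de la Harpe and Valette, *Kazhdan's Property (T)*, 2008, Chapter 1. We use the standard consequence that underlies Margulis's construction of expanders.

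**Fact.** *For every $\xi>0$ there is a finite list $S$ of elements of $\Gamma$ such that, for every finite set $Y$ on which $\Gamma$ acts transitively and every $g:Y\to[-1,1]$,*

$$\mathbb E_{y}\Big|\frac1{|S|}\sum_{\gamma\in S}g(\gamma y)-\mathbb Eg\Big|\le\xi .$$

The expectations are uniform on $Y$. One can take for $S$ all words of a sufficiently large fixed length in a finite symmetric generating set containing the identity.

Fix a small absolute constant $\xi>0$, the corresponding list $S$, and an integer $J\ge2/\xi$. A *label* is a tuple

$$(\ell,U,\gamma_1,\gamma_2,\gamma_3)\in\{\pm1\}\times\Big\{\frac1{2J},\frac2{2J},\dots,\frac12\Big\}\times S^3 .$$

Choose a prime $p$ with $p^{-3}\le\xi$, and assign a label to each *digit* $d\in\{0,\dots,p-1\}^3$. For large $p$ we can do this so that the label of a uniform digit is within $\xi$ of uniform in total variation. There is no circularity, because $S$ does not depend on $p$.

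Write $X_h=(\mathbb Z/p^h)^3$.

**Lemma 2.** *If $\xi$ is small enough, there are no $h\ge1$ and $\psi:X_h\to\{\pm1\}$ such that*

$$\psi(d+px)=\ell\cdot\operatorname{Maj}\big(\psi(\gamma_1x),\psi(\gamma_2x),\psi(\gamma_3x)\big) \tag{5}$$

*with probability at least $1-12\xi$. Here $d$ and $x\in X_h$ are independent and uniform, the label is that of $d$, and $\operatorname{Maj}$ is the majority sign.*

*Proof.* We follow two coupled copies of the recursion, as in the bivariate uniqueness method of Aldous and Bandyopadhyay (*Annals of Applied Probability*, 2005). All implied constants are absolute.

Suppose $\psi$ exists. Under a uniform label, $\ell$ is an independent fair sign. So (5) gives $\mathbb E\psi=O(\xi)$.

For $0\le r<h$, let $Y_r$ be the set of $(x,x')\in X_h^2$ whose difference is divisible by $p^r$ but not by $p^{r+1}$. Let $Y_h$ be the diagonal. The group $\Gamma$ acts transitively on each $Y_r$. This is because $\mathrm{SL}_3(\mathbb Z)$ maps onto $\mathrm{SL}_3(\mathbb Z/p^h)$, which is transitive on vectors not divisible by $p$.

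Let $c_r$ be the mean of $\psi(x)\psi(x')$ on $Y_r$. Then

$$c_0=(\mathbb E\psi)^2+O(p^{-3})=O(\xi),\qquad c_h=1 .$$

Let $r<h$ and let $(x,x')$ be uniform on $Y_r$. Then $(d+px,d+px')$ is uniform on $Y_{r+1}$. Apply (5) to both coordinates, and then replace the label by a uniform one. This gives

$$c_{r+1}=\mathbb E\big[\operatorname{Maj}(\psi(\gamma_\nu x))_{\nu\le3}\,\operatorname{Maj}(\psi(\gamma_\nu x'))_{\nu\le3}\big]+O(\xi).$$

Given $(x,x')$, the three pairs $(\psi(\gamma_\nu x),\psi(\gamma_\nu x'))$ are i.i.d. The conditional expectation of the product of majorities is a fixed polynomial in their two means and their product moment $c$. Since $\operatorname{Maj}(z_1,z_2,z_3)=(z_1+z_2+z_3-z_1z_2z_3)/2$, this polynomial equals $(3c+c^3)/4$ when both means vanish.

By the Fact, applied to $Y_r$, the three conditional moments are within $O(\xi)$ of $(0,0,c_r)$ in expectation. Therefore

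$$c_{r+1}=\frac{3c_r+c_r^3}{4}+O(\xi).$$

The polynomial is increasing and maps $1/2$ to $13/32$. For small $\xi$, induction gives $c_r\le1/2$ for all $r$. This contradicts $c_h=1$. ∎

## 6.3 Proof of Proposition 3

**Step 1: modules.** Fix pairs $\alpha,\beta$, oriented so that $Q=\Delta^2(\alpha,\beta)>0$, and put $P=|\Delta^1(\alpha,\beta)|$. For each $(\ell,U)$, Lemma 1 gives a relay from $\beta$ to $\alpha$ with sign $\ell$ and

$$B=Q/(4J),\qquad GB\ge3P .$$

Call its input the *gate*, and give the gate bias $QU$. Join the gate by three edges of weight $1$ to outside vertices with pair $\alpha$ and states $z_1,z_2,z_3$. Join the output by edges of total weight $3$ to outside vertices with pair $\beta$. The latter edges exert a force of size at most $3P$ on the output. We call this a *module*.

Suppose all vertices of the module optimize and

$$|z_1+z_2+z_3+U|\ge\frac1{2J}. \tag{6}$$

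The force from the relay is too weak to change the gate's choice. So the output has state $\ell\operatorname{sgn}(z_1+z_2+z_3+U)$.

There are finitely many modules. The states and the outside force range over a compact set, and (6) is a closed condition. Hence there is $\zeta>0$ such that, if (6) holds and every vertex of the module has interim regret at most $\zeta$, then

$$\big|z_{\rm out}-\ell\operatorname{sgn}(z_1+z_2+z_3+U)\big|\le\tfrac1{10}. \tag{7}$$

None of these choices depends on $k$.

**Step 2: the information structure.** Put $\bar h=4k+4$. Layer $0$ is a single output vertex, indexed by the one point of $X_0$. Its shock is $0$ on the pair $\alpha$ and $-4$ elsewhere.

For $1\le h\le\bar h$, layer $h$ has one module for each $y\in X_h$. Write $y=d+px$, with $d$ a digit and $x\in X_{h-1}$. The module at $y$ is specified by the label of $d$. Its gate is joined to the outputs at $\gamma_1x,\gamma_2x,\gamma_3x$ in layer $h-1$. Multiply the module's biases, internal weights and three gate edges by $p^{-3h}$. Parallel edges are added together.

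For $h<\bar h$, an output at $y$ in layer $h$ is joined to the gates at $d+p\gamma_\nu(d)^{-1}y$ in layer $h+1$, with one edge for each digit $d$ and each $\nu\le3$. These edges have total weight $3p^{-3h}$, as the module requires.

Every vertex receives the shock of its role in the module of Step 1, including those in the top layer. Thus the shocks come from a fixed finite set. The number of signals is $O(p^{3\bar h})$, which is at most $C^{k+1}$ for a suitable $C$.

**Step 3: beliefs reveal one digit per order.** We claim that, for $r<h\le\bar h-r$, the $d_r$-class of a vertex in the module at $y\in X_h$ is determined by its role and by $y\bmod p^{r+1}$. In particular, it does not depend on $h$.

For $r=0$ this holds because the first digit determines the module.

For the inductive step, the conditional probabilities of a vertex's edges depend only on its role and first digit. Its neighbors lie in the modules at $y$, at $\gamma_\nu x$, or at $d'+p\gamma_\nu(d')^{-1}y$ for digits $d'$. The residues of all these points modulo $p^{r+1}$ are determined by $y\bmod p^{r+2}$. This proves the claim.

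**Step 4: the contradiction.** Suppose there is an $\varepsilon$-equilibrium of order $k$. Constants below do not depend on $k$.

The ex ante probability of actions outside the pairs is at most $\varepsilon$. Move this probability to the first action of each pair. The regret remains $O(\varepsilon)$. By Step 3, a single function $z:X_{k+1}\to[-1,1]$ gives the output states in all layers $k+1\le h\le3k+3$.

The layers $k+2,\dots,3k+3$ number $\bar h/2$. Each vertex in layer $h$ has probability at least a constant times $p^{-3h}/\bar h$. So in one of these layers, the sum of interim regrets within a module averages $O(\varepsilon)$ over modules.

By Markov's inequality, there is $\varepsilon_0>0$, independent of $k$, with the following property. If $\varepsilon\le\varepsilon_0$, then in all but a fraction $\xi$ of that layer's modules, every vertex has regret at most $\zeta$.

Choose a module of the layer uniformly. Given $x,\gamma_1,\gamma_2,\gamma_3$, at most two of the $J$ values of $U$ violate (6). So (6) fails with probability at most $2/J+\xi\le2\xi$. By (7),

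$$\Big|z(d+px)-\ell\operatorname{sgn}\Big(\sum_{\nu=1}^3z(\gamma_\nu x)+U\Big)\Big|\le\tfrac1{10} \tag{8}$$

with probability at least $1-3\xi$, where $d$ and $x\in X_{k+1}$ are independent and uniform.

Let $\psi=\operatorname{sgn}z$, with $\operatorname{sgn}0=1$. By (8), $|z-\psi|\le1/10$ outside a fraction $3\xi$ of $X_{k+1}$. Each $\gamma_\nu x$ is uniform. So with probability at least $1-12\xi$, inequality (8) holds and all three inputs are within $1/10$ of their signs.

In that event, $\sum_\nu z(\gamma_\nu x)+U$ is within $3/10+1/2<1$ of the odd integer $\sum_\nu\psi(\gamma_\nu x)$, and so has the same sign. Thus $\psi$ satisfies (5) with probability at least $1-12\xi$, contradicting Lemma 2.

This proves Proposition 3 and completes the proof of the Theorem. ∎
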